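# A SHARP ERROR BOUND THRESHOLD FOR THE CONVERGENCE OF A SEMISMOOTH NEWTON METHOD FOR MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Abstract. *Li and Wang showed that the iterates of their line search semismooth Newton method converge if they accumulate at an R-regular solution. We determine how far R-regularity can be replaced by a local error bound of order $\gamma$. If the mapping is monotone and its Jacobian is Hölder continuous of order $\nu\in(0,1]$, then an error bound of order $\gamma>1/(1+\nu)$ at one accumulation point makes the whole sequence converge. This threshold is exact. For $\gamma=1/(1+\nu)$ we construct a strictly feasible monotone problem in three variables on which, for every choice of the parameters and from an open set of starting points, the iterates accumulate on a whole circle of solutions. For $P_0$ Jacobians even $\gamma=1$ is insufficient: the same behavior occurs for a $C^\infty$ problem in five variables with a Lipschitz error bound at every accumulation point. The convergence result is applied to frictionless contact with a positive definite stiffness matrix and strictly feasible, possibly redundant, constraints.*

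Keywords: Complementarity problem, Semismooth Newton method, Error bound, Nonisolated solution

**1. Introduction.** Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a point of the set

$$S=\{x\in\mathbb R^n\mid x\geqslant0,\ F(x)\geqslant0,\ \langle x,F(x)\rangle=0\}.\tag{1}$$

Many Newton-type methods first turn (1) into a system of equations by means of an NCP-function. Li and Wang [1] use the class

$$\phi(a,b)=\phi_0(a,b)+\tau_2a_+b_+,\qquad \phi_0(a,b)=a+b-\sqrt{a^2+b^2+(\tau_1-2)ab},\tag{2}$$

where $\tau_1\in(0,4)$ and $\tau_2>0$. We also admit $\tau_2=0$, which gives the functions of Kanzow and Kleinmichel [2], among them the Fischer-Burmeister function. The penalty term comes from Chen, Chen and Kanzow [3]. The equation operator and the merit function are

$$\Phi_i(x)=\phi(x_i,F_i(x))\quad(i=1,\dots,n),\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2 .$$

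The method of [1] follows the scheme of De Luca, Facchinei and Kanzow [4]. It takes a damped Newton step for $\Phi(x)=0$ when a descent test holds, and a gradient step for $\Psi$ otherwise. By [1, Theorem 4.4], a growth condition and the $P_0$-property of the Jacobian ensure that the iterates are bounded and accumulate only at solutions. This covers every strictly feasible monotone problem. Convergence of the iterates themselves is obtained there only at R-regular solutions, which are isolated.

Several earlier results bear on this gap. For this scheme it is enough that an accumulation point be an isolated solution; see [4, 5]. Other methods handle nonisolated solutions, such as the projection method of Solodov and Svaiter [6] for monotone problems, and the Levenberg-Marquardt method for smooth equations under an error bound [7]. For analytic data one can use the Łojasiewicz inequality [8, 9]. For $C^2$ functions, quadratic growth implies such an inequality [10], but $\Psi$ is in general not $C^2$.

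On the negative side, gradient paths that spiral towards a circle go back to Curry [11]; see also [8]. Bolte and Pauwels [12] constructed smooth convex functions with nonconvergent exact line search sequences, Newton flows and central paths. The undamped Newton-min method can cycle on P-matrix problems [13]. To our knowledge, no nonconvergent bounded sequence was known for the safeguarded method of [1, 2, 3, 4] on a monotone problem.

In this paper we measure regularity by the order $\gamma$ of a local error bound at an accumulation point, and we prove the following.

(a) For monotone $F$ with a $\nu$-Hölder Jacobian, every order $\gamma>1/(1+\nu)$ gives convergence. Order $1$ suffices for any $C^1$ mapping under a row sufficiency condition that includes the monotone and the R-regular cases (Theorem 4.1).

(b) At $\gamma=1/(1+\nu)$, convergence fails for a strictly feasible monotone problem in $\mathbb R^3$. Without an error bound, it fails even for a $C^\infty$ problem of this kind (Theorem 5.1).

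(c) Under the growth condition and the $P_0$ assumption of [1], convergence fails for a $C^\infty$ problem in $\mathbb R^5$ with $\gamma=1$ (Theorem 5.2).

In particular, the threshold for monotone problems with a Lipschitz Jacobian is $1/2$. The examples borrow the idea of a spiral from [11, 8]. The difficulty is to realize a spiral in the merit function of a monotone or $P_0$ mapping that also has an error bound. We use a function that is nondecreasing in one variable and has zero slope in that variable along a helicoid, which the iterates cannot cross.

**2. Preliminaries.** The norm is Euclidean, and $A\asymp B$ means that $A/B$ lies between two positive constants. The mapping $F$ is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\geqslant0$ for all $x,x'\in\mathbb R^n$. It is *strictly feasible* if $x>0$ and $F(x)>0$ for some $x$. For $0<\nu\leqslant1$, we write $F\in C^{1,\nu}$ if $F'$ is locally Hölder continuous of order $\nu$. A matrix is a $P_0$-matrix (P-matrix) if its principal minors are nonnegative (positive). We put $r(x)=\|\min\{x,F(x)\}\|$, with the minimum taken componentwise.

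**Definition 2.1.** *An error bound of order $\gamma\in(0,1]$ holds at $x^*\in S$ if $\operatorname{dist}(x,S)\leqslant Cr(x)^\gamma$ for some $C$ and all $x$ near $x^*$.*

If $F$ is affine, an error bound of order $1$ holds at every solution (Robinson [14]). If $F$ is monotone, then $S$ is convex [5].

The next definition localizes the row sufficient matrices of Cottle, Pang and Venkateswaran [15].

**Definition 2.2.** *Let $x^*\in S$ and $M=F'(x^*)$. We call $x^*$ a row sufficient solution if every $v\in\mathbb R^n$ with*

$$v_iF_i(x^*)=0,\qquad x_i^*(M^Tv)_i=0,\qquad v_i(M^Tv)_i\leqslant0\qquad(i=1,\dots,n)\tag{3}$$

*satisfies $v_i(M^Tv)_i=0$ for all $i$.*

This clearly holds if $M$ is positive semidefinite or if $x^*+F(x^*)>0$. It also holds at an R-regular solution. To see this, let $\mathcal A=\{i\mid x_i^*>0\}$ and $\mathcal D=\{i\mid x_i^*=F_i(x^*)=0\}$. R-regularity means that $M_{\mathcal{AA}}$ is nonsingular and that $\hat M=M_{\mathcal{DD}}-M_{\mathcal{DA}}M_{\mathcal{AA}}^{-1}M_{\mathcal{AD}}$ is a P-matrix. The equations in (3) give $(M^Tv)_{\mathcal D}=\hat M^Tv_{\mathcal D}$, and the inequalities then force $v_{\mathcal D}=0$. An R-regular solution also has an error bound of order $1$ [5].

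Finally, $\partial_C\Phi(x)$ is the set of matrices whose $i$-th row belongs to the Clarke generalized gradient of $\Phi_i$ at $x$. The functions $\varphi=\phi^2/2$ and $\Psi$ are continuously differentiable, and for every $V\in\partial_C\Phi(x)$,

$$\nabla\Psi(x)=V^T\Phi(x)=u(x)+F'(x)^Tv(x),\qquad (u_i(x),v_i(x))=\nabla\varphi(x_i,F_i(x)).\tag{4}$$

See [1, Propositions 3.4 and 3.5] and [2].

**3. Properties of the Merit Function.** In this section we derive a gradient inequality from an error bound. We begin with elementary facts; the first extends an estimate of Tseng [16]. Throughout, $\kappa=2-\tau_1/2\in(0,2)$.

**Proposition 3.1.** *The functions in (2) have the following properties.*

(a) *$\phi(a,b)$ has the sign of $\min\{a,b\}$, and $|\phi(a,b)|\asymp|\min\{a,b\}|$ on bounded sets.*

(b) *Away from the origin, $\nabla\phi_0$ is continuous, nonnegative and positively homogeneous of degree $0$. It has a zero component only on the positive half-axes, and $\nabla\phi_0(1,0)=(0,\kappa)$, $\nabla\phi_0(0,1)=(\kappa,0)$. Where $\phi\ne0$, the function $\phi$ is smooth and $\nabla\phi_0\leqslant\nabla\phi\leqslant\nabla\phi_0+\tau_2(b_+,a_+)$.*

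(c) *As $b\uparrow0$, uniformly for $a$ in a compact subset of $(0,\infty)$,*
$$\phi=\kappa b+O(b^2),\qquad \partial_a\phi=O(b^2),\qquad \partial_b\phi=\kappa+O(|b|).$$

(d) *$\nabla\varphi$ is locally Lipschitz continuous.*

**Proof:** Let $\phi_1$ be the square root in (2). It is a norm, because

$$\phi_1^2=\Big(a+\frac{\tau_1-2}2b\Big)^2+\frac{\tau_1(4-\tau_1)}4b^2 .$$

This identity and the symmetry in $a,b$ give (b).

If $a+b>0$, then $\phi_0=2\kappa ab/(a+b+\phi_1)$, and the denominator is $\asymp\max\{a,b\}$. If $a+b\leqslant0$, then $-\phi_0\asymp\|(a,b)\|\asymp-\min\{a,b\}$. The penalty is nonzero only where $a,b>0$, and it is $O(\min\{a,b\})$ on bounded subsets of that quadrant. This proves (a).

For (c), the penalty vanishes when $b<0$. The function $\phi_0$ is smooth near $(a,0)$, with $\phi_0(a,0)=0$ and $\partial_b\phi_0(a,0)=\kappa$ for all $a>0$. Taylor's formula gives the result.

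For (d), $\nabla\varphi$ is continuous. Off the two half-axes, its derivative $\nabla\phi\nabla\phi^T+\phi\nabla^2\phi$ is bounded on bounded sets, since $\nabla^2\phi_0$ is homogeneous of degree $-1$. $\square$

The next inequality is familiar when the generalized Jacobians of $\Phi$ are nonsingular; see, for example, [17]. Here they may be singular.

**Theorem 3.1.** *Let $x^*$ be a row sufficient solution at which an error bound of order $1$ holds. Then $\|\nabla\Psi(x)\|\geqslant c\|\Phi(x)\|$ for some $c>0$ and all $x$ near $x^*$.*

**Proof:** Otherwise there are $x^j\to x^*$ with $\epsilon_j=\|\Phi(x^j)\|>0$ and $\nabla\Psi(x^j)/\epsilon_j\to0$. By the error bound and Proposition 3.1(a), there are $\bar x^j\in S$ with $\|x^j-\bar x^j\|=O(\epsilon_j)$. Along a subsequence,

$$\frac{x^j-\bar x^j}{\epsilon_j}\to e,\qquad \frac{\Phi(x^j)}{\epsilon_j}\to f\neq0,\qquad \frac{u(x^j)}{\epsilon_j}\to u,\qquad \frac{v(x^j)}{\epsilon_j}\to v .$$

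Put $M=F'(x^*)$. Then $(F(x^j)-F(\bar x^j))/\epsilon_j\to Me$, and (4) gives $u+M^Tv=0$. By Proposition 3.1(b), we have $u_iv_i\geqslant0$ for all $i$, $u_i=0$ if $x_i^*>0$, and $v_i=0$ if $F_i(x^*)>0$. Thus $v$ satisfies (3), and so $u_iv_i=0$ for all $i$. Moreover,

$$\sum_{i=1}^n\big(u_ie_i+v_i(Me)_i\big)=e^T(u+M^Tv)=0.\tag{5}$$

If $f_i=0$, then $u_i=v_i=0$. We show that the $i$-th term of (5) is positive if $f_i\ne0$, which gives a contradiction.

Let $f_i\neq0$ and $z^j=(x_i^j,F_i(x^j))$. We may assume that $z^j/\|z^j\|\to\hat z$. Then

$$(u_i,v_i)/f_i=\lim_j\nabla\phi(z^j)\geqslant\nabla\phi_0(\hat z).$$

Since $u_iv_i=0$, the vector $\hat z$ is $(1,0)$ or $(0,1)$.

Suppose that $\hat z=(1,0)$. Then $v_i/f_i\geqslant\kappa$ and $u_i=0$. By Proposition 3.1(a), $F_i(x^j)$ has the sign of $f_i$ and $|F_i(x^j)|\asymp\epsilon_j$. Hence $x_i^j/\epsilon_j\to\infty$. For large $j$ it follows that $\bar x_i^j>0$, and therefore $F_i(\bar x^j)=0$. So $(Me)_i=\lim F_i(x^j)/\epsilon_j$ is nonzero and has the sign of $f_i$, which gives $v_i(Me)_i>0$.

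If $\hat z=(0,1)$, the same argument with $x_i$ and $F_i$ interchanged gives $v_i=0$ and $u_ie_i>0$. $\square$

For monotone problems, an error bound of sufficiently high order improves itself.

**Theorem 3.2.** *Let $F\in C^{1,\nu}$ be monotone. If an error bound of order $\gamma>1/(1+\nu)$ holds at $x^*\in S$, then one of order $1$ holds at $x^*$.*

**Proof:** Let $\bar x,\hat x\in S$ and $e=\hat x-\bar x$. The function $x\mapsto\langle F(x)-F(\hat x),x-\hat x\rangle$ is nonnegative, and by complementarity it is nonpositive at $\bar x$. So its value and its gradient vanish at $\bar x$. This gives $F(\hat x)-F(\bar x)=-F'(\bar x)^Te$ and $e^TF'(\bar x)e=0$. Since $F'(\bar x)$ is positive semidefinite, $(F'(\bar x)+F'(\bar x)^T)e=0$. Hence

$$F(\hat x)-F(\bar x)=F'(\bar x)(\hat x-\bar x)\qquad(\bar x,\hat x\in S).\tag{6}$$

Let $\tilde F(x)=F(x^*)+F'(x^*)(x-x^*)$. Denote by $\tilde S$ and $\tilde r$ the solution set and the residual of the NCP for $\tilde F$. Put $D=F-\tilde F$ and $W=\operatorname{span}(S-x^*)$. By (6), $D$ vanishes on $S$, so $S\subseteq\tilde S$. Again by (6), $D'(\bar x)$ vanishes on $W$ for each $\bar x\in S$. Note also that $|r-\tilde r|\leqslant\|D\|$.

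Let $x\in\tilde S$. As $\tilde S$ is convex, it contains $x_t=x^*+t(x-x^*)$ for $0\leqslant t\leqslant1$. Thus $r(x_t)\leqslant\|D(x_t)\|=O(t^{1+\nu})$, and the error bound gives $\operatorname{dist}(x_t,S)=o(t)$. Since $S\subseteq x^*+W$, we conclude that $\tilde S\subseteq x^*+W$.

Now let $x\in\tilde S$ be near $x^*$, let $\bar x$ be its nearest point in $S$, and put $d=\|x-\bar x\|$. Since $x-\bar x\in W$, we have $r(x)\leqslant\|D(x)\|=O(d^{1+\nu})$. Hence $d=O(d^{\gamma(1+\nu)})$, which forces $d=0$ if $x$ is close enough to $x^*$. So $S$ and $\tilde S$ coincide near $x^*$.

Finally, let $x$ be any point near $x^*$. The error bound for the affine mapping $\tilde F$ gives

$$\operatorname{dist}(x,S)=\operatorname{dist}(x,\tilde S)\leqslant C\tilde r(x)\leqslant Cr(x)+C\|D(x)\|.$$

Since $D$ vanishes on $S$ and $D'(x^*)=0$, the last term is at most $\frac12\operatorname{dist}(x,S)$ near $x^*$. $\square$

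**4. Semismooth Newton Method.** We state Algorithm 4.1 of [1] with stopping tolerance zero.

**Algorithm 4.1.**

**Step 0:** *Choose $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $p>2$, $\rho>0$ and $x^0\in\mathbb R^n$. Put $k=0$.*

**Step 1:** *Stop if $\nabla\Psi(x^k)=0$.*

**Step 2:** *Take $V^k\in\partial_C\Phi(x^k)$ and seek a solution $d^k$ of $V^kd=-\Phi(x^k)$. Keep it if*

$$\nabla\Psi(x^k)^Td^k\leqslant-\rho\|d^k\|^p.\tag{7}$$

*If none is found or (7) fails, put $d^k=-\nabla\Psi(x^k)$.*

**Step 3:** *Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with*

$$\Psi(x^k+td^k)\leqslant\Psi(x^k)+\sigma t\nabla\Psi(x^k)^Td^k.\tag{8}$$

**Step 4:** *Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.*

**Condition 4.1.** *If $\|x^k\|\to\infty$ while $x^k$ and $F(x^k)$ are bounded below, then $\max_i(x_i^k)_+(F_i(x^k))_+\to\infty$.*

We recall the known global results [1, Theorems 4.2–4.4]; see also [2, 3, 4]. Every accumulation point is a stationary point of $\Psi$, and a stationary point with a $P_0$ Jacobian lies in $S$. If $\tau_2>0$, Condition 4.1 makes the level sets of $\Psi$ bounded. Strictly feasible monotone mappings satisfy Condition 4.1.

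By (4), every solution of $Vd=-\Phi(x)$ has $\nabla\Psi(x)^Td=-2\Psi(x)$. The test (7) therefore reads

$$\rho\|d^k\|^p\leqslant2\Psi(x^k).\tag{9}$$

The following lemma is the usual Łojasiewicz argument [8], with (9) in place of an angle condition.

**Lemma 4.1.** *Let $x^*\in S$ be an accumulation point of an infinite sequence $\{x^k\}$ generated by Algorithm 4.1. Suppose that $\|\nabla\Psi\|\geqslant c\Psi^\theta$ near $x^*$, where $c>0$ and $0<\theta<1$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to x^*$.*

**Proof:** The numbers $\Psi_k=\Psi(x^k)$ decrease to $0$. For $0<a\leqslant1$, concavity gives $a\Psi_k^{a-1}(\Psi_k-\Psi_{k+1})\leqslant\Psi_k^a-\Psi_{k+1}^a$. For a Newton step, (8) and (9) yield

$$\|x^{k+1}-x^k\|\leqslant\frac{\Psi_k-\Psi_{k+1}}{2\sigma\Psi_k}\Big(\frac{2\Psi_k}\rho\Big)^{1/p}\leqslant C\big(\Psi_k^{1/p}-\Psi_{k+1}^{1/p}\big).\tag{10}$$

Fix a ball around $x^*$ on which the assumed inequality holds. For a gradient step starting in this ball, (8) yields

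$$\|x^{k+1}-x^k\|\leqslant\frac{\Psi_k-\Psi_{k+1}}{\sigma c\Psi_k^\theta}\leqslant C\big(\Psi_k^{1-\theta}-\Psi_{k+1}^{1-\theta}\big).$$

Choose $k_0$ such that $\|x^{k_0}-x^*\|+C(\Psi_{k_0}^{1/p}+\Psi_{k_0}^{1-\theta})$ is less than the radius. Summing the two estimates shows by induction that all later iterates stay in the ball and that the total length is finite. $\square$

**Theorem 4.1.** *Let $x^*$ be an accumulation point of an infinite sequence generated by Algorithm 4.1. The whole sequence converges to $x^*$ in each of the following cases:*

(a) *$x^*$ is a row sufficient solution and an error bound of order $1$ holds at $x^*$;*

(b) *$F\in C^{1,\nu}$ is monotone, so that $x^*\in S$, and an error bound of order $\gamma>1/(1+\nu)$ holds at $x^*$.*

**Proof:** In case (a), Theorem 3.1 allows us to apply Lemma 4.1 with $\theta=1/2$. Theorem 3.2 reduces (b) to (a). $\square$

If $F$ is real analytic, then $\Psi$ is subanalytic, and the inequality in Lemma 4.1 holds at every solution [9]. So the examples below cannot be made analytic. Also, (10) shows that the Newton steps always have finite total length. Any failure of convergence must come from the gradient steps.

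**5. Problems with Nonconvergent Iterates.** This section shows that neither the threshold in Theorem 4.1(b) nor the row sufficiency in Theorem 4.1(a) can be dispensed with.

**Definition 5.1.** *Let $\Gamma\subseteq S$ be a circle. We say that Algorithm 4.1 winds around $\Gamma$ if, for every admissible choice of $\tau_1,\tau_2,\beta,\sigma,p,\rho$, there is a nonempty open set of starting points from which every run is infinite, has $\Gamma$ as its set of accumulation points, and satisfies $\Psi(x^k)\asymp1/k$ as $k\to\infty$.*

**Theorem 5.1.** *For each $\nu\in(0,1]$ there is a strictly feasible monotone mapping $F:\mathbb R^3\to\mathbb R^3$ of class $C^{1,\nu}$ such that*

(a) *an error bound of order $1/(1+\nu)$ holds at every solution;*

(b) *Algorithm 4.1 winds around a circle.*

*There is also a strictly feasible monotone mapping $F:\mathbb R^3\to\mathbb R^3$ of class $C^\infty$ with property* (b).

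**Theorem 5.2.** *There are a $C^\infty$ mapping $F:\mathbb R^5\to\mathbb R^5$ and a circle $\Gamma\subseteq S$ such that*

(a) *$F'(x)$ is a $P_0$-matrix for all $x$, and Condition 4.1 holds;*

(b) *an error bound of order $1$ holds at every point of $\Gamma$;*

(c) *Algorithm 4.1 winds around $\Gamma$.*

Both proofs use one function $q$ of $z=(s,y)\in\mathbb R^2\times\mathbb R$. Let $E(y)=0$ for $y\leqslant0$, and for $y>0$ let

$$E(y)=y^{1+\nu}\qquad\text{or}\qquad E(y)=y\exp(-1/y).$$

The second choice is used for the $C^\infty$ examples. The function $w=E/E'$ equals $y/(1+\nu)$ or $y^2/(1+y)$. In both cases

$$0<w\leqslant y,\qquad 0\leqslant w'\leqslant1,\qquad E/w\to0\ \text{ as }y\downarrow0.\tag{11}$$

Define, modulo $2\pi$,

$$\vartheta(s)=\arg s-\tfrac12(\|s\|-2)^2 .$$

Its gradient has radial component $2-\|s\|$ and angular component $1/\|s\|$. Hence $1/9\leqslant\|\nabla\vartheta\|^2\leqslant2$ on the annulus $A=\{s\mid1<\|s\|<3\}$. Fix a smooth function $\chi:\mathbb R^2\to\mathbb C$ with $|\chi|\leqslant1$ and $\chi=\exp(\mathrm i\vartheta)$ for $\|s\|\geqslant1/2$.

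Let $N$ be a large constant. We shall impose finitely many lower bounds on $N$, none of which depends on $E$ or on the parameters of the method. Put

$$\hat s=(-4,-4),\qquad \mu(s)=\exp\big(-N^{-3/2}\|s-\hat s\|^2\big),\qquad m=\mu(s)E(y).$$

We take $N$ so large that $\mu\geqslant1/2$ for $\|s\|\leqslant5$. Let $q=0$ for $y\leqslant0$, and let

$$q(s,y)=\operatorname{Re}\Big(m-\frac{\chi(s)\,m^{1+\mathrm iN}}{1+\mathrm iN}\Big)\qquad(y>0).$$

For the second choice of $E$, this function is $C^\infty$ on $\mathbb R^3$. For both choices and $y>0$,

$$m/2\leqslant q\leqslant2m,\qquad \partial_yq=\mu E'\big(1-\operatorname{Re}(\chi m^{\mathrm iN})\big)\geqslant0.\tag{12}$$

For $\|s\|>1/2$ and $y>0$, introduce the phase $\omega=\vartheta(s)+N\ln m$, modulo $2\pi$. Then $q=mh(\omega)$, where

$$h(\omega)=1-\frac{\cos\omega+N\sin\omega}{1+N^2},\qquad h+Nh'=1-\cos\omega .$$

Consequently,

$$N\,d\ln q=-d\vartheta+\frac{1-\cos\omega}{h(\omega)}\,d\omega,\qquad d\omega=(\nabla\vartheta+N\nabla\ln\mu)^Tds+\frac Nw\,dy.\tag{13}$$

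The surface $\omega=0$ is the helicoid mentioned in the introduction. The iterates will remain in the layer

$$U_\eta=\{(s,y)\mid s\in A,\ y>0,\ q<\eta,\ 0<\omega<w(y)\},$$

where $\eta>0$ is small and $\omega$ is represented in $(-\pi,\pi]$. This set is open. It is nonempty because $N\ln m$ decreases continuously to $-\infty$ as $y\downarrow0$.

Below, $o(1)$ refers to $q\to0$. All estimates are uniform over the points and steps considered, but their constants may depend on $N$, $E$ and the parameters. On $U_\eta$ we have $q\asymp E(y)$, so (11) gives $w=o(1)$ and $q=o(w)$. By (13),

$$\nabla_sq=-\frac qN\big(\nabla\vartheta+O(w^2)\big),\qquad \partial_yq=\frac{q(1-\cos\omega)}{w\,h(\omega)}=O(qw)\qquad\text{on }U_\eta.\tag{14}$$

**Lemma 5.1.** *Fix $C>0$. For $z\in U_\eta$, consider steps*

$$z^+=z-\lambda(\nabla q(z)+e),\qquad 0<\lambda\leqslant Cq(z),\qquad \|e\|\leqslant\frac{w(y)q(z)}{100N^2}.\tag{15}$$

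*For all sufficiently small $\eta$ the following hold.*

(a) *$z^+\in U_\eta$ and $q(z^+)=q(z)\big(1+O(\lambda q(z))\big)$.*

(b) *Let $z^0\in U_\eta$, and let $\{z^k\}$ be generated by steps (15) with $\lambda_k\geqslant cq(z^k)$ for some $c>0$. Then $q(z^k)^2\asymp1/k$, and the accumulation points of $\{z^k\}$ form the circle $\{\|s\|=2,\ y=0\}$.*

**Proof:** (a) Put $\delta=\lambda q/N$, so that $\delta=O(q^2)=o(w^2)$. Let $e_y$ be the last component of $e$. By (14),

$$s^+-s=\delta(\nabla\vartheta+o(1)),\qquad y^+-y=-N\delta w\Big(\frac{1-\cos\omega}{w^2h(\omega)}+\frac{e_y}{wq}\Big)=O(\delta w).\tag{16}$$

Thus $y^+>0$, and by (11) the function $w$ changes by $O(\delta w)$ along the step. Also,

$$\|s^+\|-2=(1-\delta)(\|s\|-2)+o(\delta),\qquad \arg s^+-\arg s=\delta\big(\|s\|^{-2}+o(1)\big).\tag{17}$$

In particular, $s^+\in A$.

Integrate the second identity of (13) along the step. Using (16) and $h(0)=N^2/(1+N^2)$, we obtain

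$$\omega^+-\omega=\delta\Big(a-\frac{1+N^2}2\cdot\frac{\omega^2}{w^2}\Big),\qquad a=\|\nabla\vartheta\|^2+N\nabla\vartheta^T\nabla\ln\mu-\frac{N^2e_y}{wq}+o(1).\tag{18}$$

On $A$ we have $\|N\nabla\ln\mu\|\leqslant18N^{-1/2}$, which is at most $1/100$ for large $N$. Hence $1/20\leqslant a\leqslant3$ for small $\eta$. Since $\omega<w$ and $\delta=o(w)$, it follows that

$$\omega^+>\omega\Big(1-\frac{(1+N^2)\delta}{2w}\Big)>0 .$$

If $\omega\leqslant w/2$, then $\omega^+\leqslant w/2+3\delta<w(y^+)$. If $\omega>w/2$, then (18) with $N\geqslant6$ gives $\omega^+\leqslant\omega-\delta<w-\delta<w(y^+)$.

Finally, $\omega^+-\omega=O(\delta)$, so the first identity of (13) gives

$$\ln q(z^+)-\ln q(z)=-\frac\delta N\big(\|\nabla\vartheta\|^2+o(1)\big)<0.\tag{19}$$

This proves (a).

(b) Write $q_k=q(z^k)$. Now $\delta_k\asymp q_k^2$, and (19) gives $q_{k+1}^{-2}-q_k^{-2}\asymp1$. Hence $q_k^2\asymp\delta_k\asymp1/k$ and $y^k\to0$. Since $\sum\delta_k=\infty$, the first relation in (17) gives $\|s^k\|\to2$. By the second, the argument of $s^k$ increases to infinity with increments tending to zero. So every point of the circle is an accumulation point. $\square$

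**Proof of Theorem 5.1:** *Step 1: A concave-convex function.* Put

$$L(s,y)=\int_0^{|y|}q(s,t)\,dt=\mu(s)I(y)-\operatorname{Re}\big(\chi(s)\mu(s)^{1+\mathrm iN}J(y)\big),$$

where

$$I(y)=\int_0^{|y|}E(t)\,dt,\qquad J(y)=\frac1{1+\mathrm iN}\int_0^{|y|}E(t)^{1+\mathrm iN}dt .$$

By (12), $L$ is convex in $y$.

Let $y>0$. From $(wE)'=(1+w')E$ we get $I\leqslant wE\leqslant2I$. Since $w\cdot(E^{1+\mathrm iN})'=(1+\mathrm iN)E^{1+\mathrm iN}$, integration by parts gives

$$|J|\leqslant N^{-2}\Big(wE+\int_0^yw'E\,dt\Big)\leqslant3N^{-2}I .$$

On $\|s\|\leqslant5$, the first and second derivatives of $\chi\mu^{1+\mathrm iN}$ are bounded in norm by a constant $C_0$ independent of $N$. For large $N$, the eigenvalues of $\nabla^2\mu$ on this disk are at most $-N^{-3/2}$, and $3C_0N^{-2}<N^{-3/2}$. So $L$ is concave in $s$ on this disk for every $y$.

On $A$, both components of $-\nabla\mu=2N^{-3/2}\mu\cdot(s-\hat s)$ lie in $[N^{-3/2},14N^{-3/2}]$. As $I\leqslant wE\leqslant4wq$, we obtain for $s\in A$, $y>0$ and $i=1,2$

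$$0<-\frac{\partial L}{\partial s_i}\leqslant60N^{-3/2}wq,\qquad \nabla_s^2L=O(wq).\tag{20}$$

*Step 2: The mapping.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,5]$ and to $0$ on $[6,\infty)$. Put $B(t)=I((t-4)_+)$ and

$$\mathcal L(s,y)=\psi(\|s\|)\psi(|y|)L(s,y)-\Lambda B(\|s\|)+\Lambda B(|y|),\qquad\Lambda>0 .$$

For the second choice of $E$, this function is $C^\infty$. For the first, its second derivatives are locally $\nu$-Hölder, because $I''$ and $J''$ are multiples of $|y|^\nu$ and $|y|^{\nu+\mathrm i(1+\nu)N}$.

The first term of $\mathcal L$ has bounded second derivatives. Its Hessian in $s$ is negative semidefinite unless $5\leqslant\|s\|\leqslant6$. Its second derivative in $y$ is nonnegative unless $5\leqslant|y|\leqslant6$. The convex functions $B(\|s\|)$ and $B(|y|)$ have uniformly positive definite Hessians on these two sets, respectively. So we can fix $\Lambda$ such that $\mathcal L$ is concave in $s$ and convex in $y$ on $\mathbb R^3$. Define

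$$G=(-\nabla_s\mathcal L,\ \partial_y\mathcal L),\qquad F(x)=-G(z),\qquad z=(7,7,7)-x .$$

The symmetric part of $F'(x)=G'(z)$ is positive semidefinite, so $F$ is monotone. At $x=(13,13,13)$ only the terms containing $\Lambda$ contribute, and $F(x)>0$. Thus $F$ is strictly feasible.

*Step 3: The solutions and the error bound.* The mapping $G$ vanishes on the disk $Z=\{\|s\|\leqslant4,\ y=0\}$. The corresponding points $x$ are positive, so they are solutions. For any $z$ and any $\bar z=(\bar s,0)\in Z$, concavity and convexity give

$$\langle G(z),z-\bar z\rangle\geqslant\mathcal L(\bar s,y)-\mathcal L(s,0)\geqslant\tfrac14\psi(|y|)I(y)+\Lambda B(|y|)+\Lambda B(\|s\|).\tag{21}$$

The right side is positive for $z\notin Z$. The left side equals $\langle F(x),x-\bar x\rangle$ with $\bar x=(7,7,7)-\bar z>0$, and this is nonpositive if $x\in S$. Hence $S=(7,7,7)-Z$.

Let $E(y)=y^{1+\nu}$, let $z$ be near $Z$, and let $\bar z$ be its nearest point in $Z$. The right side of (21) is then at least $c\|z-\bar z\|^{2+\nu}$. So $\|F(x)\|\geqslant c\operatorname{dist}(x,S)^{1+\nu}$. Since $r(x)=\|F(x)\|$ near $S$, this proves (a).

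*Step 4: The iteration.* Let $z\in U_\eta$ with $\eta$ small. Then $x\in[4,10]^3$ and $G=(-\nabla_sL,q)$. By (20), all three components of $F(x)$ are negative and of size $O(q)$. Proposition 3.1(c) and (4) give $\Psi\asymp q^2$ and

$$\nabla_z\Psi=\sum_{i=1}^3\hat v_i\nabla G_i+O(q^3),\qquad \hat v_i=\kappa^2G_i\,(1+o(1)).$$

Write this as $\nabla_z\Psi=\hat v_3(\nabla q+e)$. By (14) and (20), $\|\nabla G_i\|\leqslant2q/N$ for $i=1,2$. Since $q=o(w)$,

$$\|e\|\leqslant2\cdot61N^{-3/2}w\cdot\frac{2q}N+O(q^2)\leqslant250N^{-5/2}wq\leqslant\frac{wq}{100N^2}$$

for large $N$ and small $\eta$. Thus every gradient step with $0<t\leqslant1$ has the form (15), with $\lambda=t\hat v_3\leqslant5q$. Moreover,

$$\nabla_z\Psi=-\frac{\kappa^2q^2}N\big((\nabla\vartheta(s),0)+o(1)\big)\ne0\qquad\text{on }U_\eta.\tag{22}$$

Any solution $d$ of the Newton system satisfies $\|d\|\geqslant2\Psi/\|\nabla\Psi\|$. By (22), this is bounded below by a positive constant. So (9) fails for small $\eta$, and the algorithm takes a gradient step.

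By Lemma 5.1(a), the segment from $z$ to $z-\nabla_z\Psi$ lies in $U_\eta$. Along it, $q$ changes by a factor $1+o(1)$ and $s$ changes by $o(1)$. By (22), the unit step therefore lowers $\Psi$ by $(1+o(1))\|\nabla\Psi\|^2$, and (8) accepts it.

By induction, Lemma 5.1(b) applies to every run with $z^0\in U_\eta$. This proves (b) for both choices of $E$. $\square$

In the next example, two further variables are trapped near a local minimizer whose residual is comparable to $q$, although a solution lies at distance $O(q)$.

**Proof of Theorem 5.2:** Take $E(y)=y\exp(-1/y)$ and $\zeta(t)=tE(t-11)$. Then $\zeta$ is smooth and nondecreasing, it vanishes for $t\leqslant11$, and $\zeta(t)/t\to\infty$ as $t\to\infty$. For $x\in\mathbb R^5$, put $z=(7-x_1,7-x_2,7-x_3)$ and $q=q(z)$. Define

$$\begin{aligned}F_i(x)&=\zeta(x_i)\qquad(i=1,2,4),\\ F_3(x)&=\zeta(x_3)+\alpha(2x_5-x_4-q),\\ F_5(x)&=\zeta(x_5)+x_5-x_4+q,\end{aligned}$$

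where $\alpha\in(0,1)$ is a small absolute constant fixed below. Let $\Gamma=\{x\mid\|s\|=2,\ y=0,\ x_4=x_5=0\}$.

(a) Rows $1,2,4$ of $F'$ have nonnegative diagonal entries and no other nonzero entries. The principal submatrix with indices $3,5$ is

$$\begin{pmatrix}\zeta'(x_3)+\alpha\,\partial_yq&2\alpha\\-\partial_yq&\zeta'(x_5)+1\end{pmatrix},$$

which is a $P_0$-matrix by (12). Hence so is $F'$.

Suppose that $\|x\|\to\infty$ with $x$ bounded below, and let $x_i$ be the largest coordinate. Then $x_i\asymp\|x\|$. Since $0\leqslant q\leqslant2|y|$, we have $F_i(x)\geqslant\zeta(x_i)-O(\|x\|)\to\infty$. So Condition 4.1 holds.

(b) Let $x$ be near $\Gamma$, where the terms $\zeta$ vanish. The point $(x_1,x_2,x_3,3q,2q)$ is a solution. With $\epsilon=r(x)/\alpha$, rows $3,4,5$ give

$$|2x_5-x_4-q|\leqslant\epsilon,\qquad x_4\geqslant-\epsilon,\qquad |x_5-(x_4-q)_+|\leqslant\epsilon .$$

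If $x_4\geqslant q$, these imply $|x_4-3q|\leqslant3\epsilon$. If $x_4<q$, they imply $|x_4+q|\leqslant3\epsilon$, hence $q\leqslant4\epsilon$ and $|x_4-3q|\leqslant19\epsilon$. In both cases $|x_5-2q|\leqslant10\epsilon$. Thus $\operatorname{dist}(x,S)\leqslant29\,r(x)/\alpha$.

(c) *Step 1: The rescaled problem.* For $\xi\in\mathbb R^2$ near $0$, put

$$f(\xi)=\big(-\kappa\alpha(1+\xi_1-2\xi_2),\ \ 2\xi_1,\ \ \phi_0(\xi_2,1-\xi_1+\xi_2)\big)^T,\qquad H=\tfrac12\|f\|^2 .$$

We have $\phi_0(a,b)/\kappa=a\cdot2b/(a+b+\phi_1)$. The last factor is smooth in $(a,b,\tau_1)$ near $\{(0,1)\}\times[0,4]$ and equals $1$ at $a=0$. Hence

$$\frac{H(\xi)}{\kappa^2}=\frac{\alpha^2}2(1+\xi_1-2\xi_2)^2+\frac2{\kappa^2}\xi_1^2+\frac12\xi_2^2+\xi_2^3\,g(\xi,\tau_1),$$

with $g$ smooth near $\{0\}\times[0,4]$.

As $\kappa<2$, the Hessian of $H/\kappa^2$ has eigenvalues at least $1/2$ on a disk around $0$ that does not depend on $\alpha$ or $\tau_1$. The gradient of $H/\kappa^2$ at $0$ is $\alpha^2(1,-2)$. For small $\alpha$, the function $H$ therefore has a minimizer $\xi^*$ in the interior of this disk, with $\|\xi^*\|\leqslant2\sqrt5\,\alpha^2$. The stationarity equations give

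$$4\kappa^{-2}\xi_1^*=-\alpha^2+O(\alpha^4),\qquad \xi_2^*=2\alpha^2+O(\alpha^4),$$

with absolute constants. So we can fix $\alpha$, independently of all parameters, such that $\xi^*$ satisfies

$$\xi_1<0<\xi_2,\qquad 1+\xi_1-2\xi_2>0.\tag{23}$$

The last two rows of $f'(\xi^*)$ are independent by Proposition 3.1(b). The vector $f(\xi^*)$ is nonzero, and it is orthogonal to the range of $f'(\xi^*)$ because $\nabla H(\xi^*)=0$. Thus the $3\times3$ matrix $[f'(\xi^*),f(\xi^*)]$ is nonsingular.

Choose a closed disk $\mathcal B$ centered at $\xi^*$ on which (23) holds, $H$ is strongly convex, $[f',f]$ is nonsingular, and $2H-\xi^T\nabla H>0$. Put $H^*=H(\xi^*)$. Choose $\epsilon_1>0$ such that $\|\xi-\xi^*\|+\|\nabla H(\xi)\|$ is less than half the radius of $\mathcal B$ whenever $\xi\in\mathcal B$ and $H(\xi)\leqslant H^*+2\epsilon_1$.

*Step 2: The search direction.* Consider points $x$ with $z\in U_\eta$ and $\xi=(x_4,x_5)/q\in\mathcal B$. By (23), we have $F_3<0$, $x_4<0$, $x_5>0$ and $F_5>0$. Near such a point, $\Phi_1=\Phi_2=0$ and $R=(\Phi_3,\Phi_4,\Phi_5)^T$ is smooth. So $\partial_C\Phi(x)=\{\Phi'(x)\}$.

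Regard $R$ as a function of four independent variables $x_3,x_4,x_5,q$. Proposition 3.1(c) and the homogeneity of $\phi_0$ give

$$\begin{aligned}R&=qf(\xi)+O(q^2),&\frac{\partial R}{\partial(x_4,x_5)}&=f'(\xi)+O(q),\\ \frac{\partial R}{\partial x_3}&=O(q^2),&\frac{\partial R}{\partial q}&=f(\xi)-f'(\xi)\xi+O(q).\end{aligned}\tag{24}$$

In particular, $Q(x):=\Psi(x)/q^2=H(\xi)+O(q)$, and $\Psi\asymp q^2$.

Suppose that a solution $d$ of the Newton system satisfies (9). Then $\|d\|=o(1)$. Since $\nabla q=O(q)$ by (14), dividing the last three Newton equations by $q$ gives

$$\big([f'(\xi),f(\xi)]+o(1)\big)\,(d_4/q,\ d_5/q,\ 1)^T=0 .$$

This is impossible for small $\eta$. So the algorithm takes a gradient step $x^+=x-t\nabla\Psi(x)$ with $0<t\leqslant1$. By (24),

$$\nabla_z\Psi=q\big(2H-\xi^T\nabla H+O(q)\big)\nabla q+O(q^3),\qquad \nabla_{(x_4,x_5)}\Psi=q\big(\nabla H+O(q)\big).$$

The first vector is nonzero by (14), so the algorithm does not stop. The step in $z$ has the form (15), with $\lambda\asymp tq$ and $e=O(q^2)=o(wq)$. By Lemma 5.1(a), $z^+\in U_\eta$ and $q(z^+)=q\,(1+O(tq^2))$.

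*Step 3: An invariant open set.* For small $\eta$, the set

$$\Omega=\{x\mid z\in U_\eta,\ \xi\in\operatorname{int}\mathcal B,\ Q(x)<H^*+\epsilon_1\}$$

is open and nonempty. Let $x\in\Omega$. Then $H(\xi)\leqslant H^*+2\epsilon_1$ and $\xi^+=\xi-t\nabla H(\xi)+O(q)$. By the choice of $\epsilon_1$, we have $\xi^+\in\operatorname{int}\mathcal B$. The rule (8) gives

$$Q(x^+)\leqslant\big(Q(x)-\sigma t\|\nabla H(\xi)+O(q)\|^2\big)\big(1+O(tq^2)\big).$$

If $Q(x)\leqslant H^*+\epsilon_1/2$, this yields $Q(x^+)<H^*+\epsilon_1$ for small $\eta$. Otherwise $H(\xi)\geqslant H^*+\epsilon_1/4$. Then $\|\nabla H(\xi)\|$ is bounded below by a positive constant, and $Q(x^+)\leqslant Q(x)$ for small $\eta$. In both cases $x^+\in\Omega$.

The set $\Omega$ is bounded, and $\nabla\Psi$ is locally Lipschitz by Proposition 3.1(d). So the step sizes chosen by (8) for gradient steps from $\Omega$ are bounded away from zero. Lemma 5.1(b) thus applies to every run starting in $\Omega$. Since $(x_4,x_5)=O(q)$ and $\Psi\asymp q^2$, this proves (c). $\square$

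**6. Application to Frictionless Contact Problem.** Consider the finite element model of [1, Section 5], with stiffness matrix $K$, constraint matrix $T$, load $f$ and initial gap $h$. If $x$ is the negative of the contact pressure, the model is the NCP for

$$F(x)=h-TK^{-1}(f-T^Tx).$$

If the rows of $T$ that carry pressure are linearly dependent, the corresponding principal submatrix of $F'$ is singular. The solution is then not R-regular, and [1, Theorem 4.4(c)] does not apply. Theorem 4.1 needs no rank assumption.

**Corollary 6.1.** *Let $K$ be positive definite, not necessarily symmetric. Let $\tau_2>0$, and suppose that $Tu^0<h$ for some $u^0$. Then, from every starting point, Algorithm 4.1 stops at a solution or converges to one.*

**Proof:** The mapping $F$ is affine and monotone. With $g=T^Tx$,

$$x^TF(x)=x^T(h-Tu^0)+g^T(u^0-K^{-1}f)+g^TK^{-1}g\geqslant x^T(h-Tu^0)-C .$$

If $\|x\|\to\infty$ with $x$ and $F(x)$ bounded below, the right side tends to infinity. The left side exceeds $\sum_i(x_i)_+(F_i(x))_+$ by at most a constant. So Condition 4.1 holds, and an infinite run has an accumulation point in $S$. This solution is row sufficient and has an error bound of order $1$, so Theorem 4.1(a) applies. A finite run ends at a stationary point, which is a solution. $\square$

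Since $F$ is affine, the Łojasiewicz inequality could replace Theorem 3.1 in this proof.

**7. Conclusions.** For monotone mappings of class $C^{1,\nu}$, a local error bound of order $\gamma$ at an accumulation point guarantees convergence of the iterates of Algorithm 4.1 exactly when $\gamma>1/(1+\nu)$. Letting $\nu\downarrow0$ in Theorem 5.1 shows that, for monotone mappings that are only $C^1$, order $1$ is the only order that suffices. Under the $P_0$ assumption and Condition 4.1, even order $1$ and $C^\infty$ data do not suffice. Our convergence results do not assert a superlinear rate. We have not settled the case of symmetric Jacobians, the case $n=2$, or the threshold for monotone mappings smoother than $C^{1,1}$.
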